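# Connected Facility Location with Exact Lower and Upper Bounds When the Core Is Expensive

Claude

*Autonomous unpublished manuscript*

## Abstract

In connected lower- and upper-bounded facility location, each open facility must serve a number of unit-demand clients lying in its own interval, and the open facilities must be joined by core cables of cost $M$ per unit length. Let $U$ be the largest capacity. Friggstad, Rezapour and Salavatipour gave a constant approximation that violates both bounds and assumes uniform capacities and $M=O(U)$. They asked about larger $M$ and about non-uniform capacities.

We show that when the core is expensive, no violation is needed. For arbitrary bounds and $M=\Omega(U\log^6 2U)$, we give a randomized constant-factor approximation that runs in quasi-polynomial time and respects every bound exactly. If the intervals can be pierced by a constant number of points, for example if the capacities are uniform, we obtain the same conclusion in polynomial time for all $M=\Omega(U)$. Both results extend to a multi-root version in which the core is a forest.

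**Keywords and phrases** Facility Location; Network Design; Approximation Algorithm; LP Rounding; Subset Sum

## 1 Introduction

An instance of *connected lower- and upper-bounded facility location* (**C-LUFL**) consists of a metric $(V,c)$, facilities $F$ and unit-demand clients $D$ located at points of $V$, and a multiplier $M\ge 1$. Facility $i$ has an opening cost $\mu_i\ge0$ and integer bounds $L_i\le U_i$. A load is *valid* for $i$ if it is $0$ or an integer in $[L_i,U_i]$. A solution consists of an assignment $\sigma:D\to F$ with valid loads and a tree $T$ connecting the set $I$ of facilities that have positive load. Its cost is

$$\sum_{i\in I}\mu_i+\sum_{j\in D}c_{\sigma(j)j}+M\,c(T). \tag{1}$$

Dropping the tree gives the unconnected problem **LUFL**.

We also treat a *multi-root* version, **MC-LUFL**, in which several private networks share the same facilities. Each client $j$ has a root $r_j\in V$. The core $T$ may be any forest that connects $\sigma(j)$ to $r_j$ for every $j$, and the cost is again (1). To recover **C-LUFL**, guess one open facility and use it as the root of all clients.

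Throughout, $n$ is the input size and $U=\max_iU_i$.

▶ **Definition 1.** The *piercing number* $t$ of an instance is the smallest size of a set of integers that meets every interval $[L_i,U_i]$.

The piercing number is at most the number of distinct capacities, and at most the number of distinct lower bounds. In particular, $t=1$ if either bound is uniform.

**Related Work.** Constant approximations without violation are known when only one kind of bound is present. For capacities, they come from local search [17] and from LP rounding [2]. For lower bounds, the uniform case was solved in [20, 1] and the general case by Li [16]. The known constant approximations for **LUFL** violate at least one of the two bounds [9, 13, 14].

Friggstad, Rezapour and Salavatipour [9] introduced **C-LUFL**. They obtained a constant ratio for uniform capacities and $M=O(U)$, violating both bounds by constant factors. Their two open questions concern the range $M=\omega(U)$, where the problem resembles $k$-MST, and **LUFL** instances in which neither bound is uniform. Without violation, a tree embedding [8] followed by dynamic programming gives ratio $O(\log n)$ for **C-LUFL**. We know of no better published bound.

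The closest recent work has capacities but no lower bounds. Zhao and Xiao [23] gave an $(8+\varepsilon)$-approximation for generalized point-to-point connection [15, 10], using a reduction from forest problems to rooted problems. They then obtained a constant ratio for capacitated-cable facility location with arbitrary hard capacities [24]. In those problems, connecting more capacity than necessary is always enough. With two-sided bounds this fails, because the loads must add up to the demand exactly.

**Our Results and Techniques.** Our algorithms are randomized. Their guarantees on cost and feasibility always hold, and their running times are in expectation. The main result places no condition on the intervals.

▶ **Theorem 2.** *There is an $O(1+U\log^6(2U)/M)$-approximation for **MC-LUFL** with arbitrary bounds that violates no bound and runs in time $n^{O(\log^9 2U)}$.*

Since we may assume $U\le|D|$, this time is quasi-polynomial. The second result needs less time and a smaller $M$ when $t$ is constant.

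▶ **Theorem 3.** *There is an $O(1+tU/M)$-approximation for **MC-LUFL** with piercing number $t$ that violates no bound and runs in time $n^{O(t^6)}$.*

With $t=1$, Theorem 3 settles the case $M=\omega(U)$ left open in [9], and it does so without violation. To our knowledge, these are the first constant ratios for **C-LUFL** that respect both bounds. They are not constant when $M=o(U)$, and they do not settle **LUFL**.

In capacitated-cable facility location, clients are routed to open facilities, and carrying $f$ clients over an edge $e$ costs $c_e\lceil f/Q\rceil$. The goal is to minimize opening cost plus cable cost.

▶ **Corollary 4.** *Theorems 2 and 3 hold, with $Q$ in place of $M$, for capacitated-cable facility location with unit demands and with lower and upper bounds. If cables have unlimited capacity, arbitrary bounds admit a constant ratio in quasi-polynomial time.*

The main obstacle already appears when $L_i=U_i$ and $M$ is huge. We then need a cheap tree containing facilities whose sizes sum to exactly $|D|$. A shortest-path computation can track the sum, but it may use a facility twice. An LP prevents this, but it does not see the arithmetic. We address this with two tools.

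The first tool (Lemma 10) turns the exact-sum condition into linear constraints. After a polylogarithmic number of guesses, the condition can be replaced by $O(\log 2U)$ linear equations, *every* fractional solution of which can be rounded to an exact one. The proof uses dissociated sets [22], a pigeonhole argument of the kind used in [7], and absorbers in the spirit of [19].

The second tool (Lemma 8) moves a fractional solution onto a cheap tree while preserving $d$ linear equations exactly. Its multiplicative loss does not depend on $d$. We control its additive loss by guessing a few points of the optimal tree, as Arora and Karakostas [3] do for $k$-MST.

Rounding errors are carried along a tour of the core, as in [9]. The passage from one root to many adapts the reduction of Zhao and Xiao [23, 24].

## 2 LP Relaxation and Starting Steps

We may assume $1\le L_i\le U_i\le|D|$, which does not increase $t$. Section 3 supplies a parameter $s\ge1$. It is $O(\log^6 2U)$ for Theorem 2 and $t+1$ for Theorem 3. Raising $M$ to $\max\{M,sU\}$ loses a factor of at most $1+sU/M$. It therefore suffices to obtain an absolute constant ratio when

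$$M\ge sU. \tag{2}$$

Next, as in [24], move each facility $i$ to its own new leaf at distance $\mu_i/M$ and set its opening cost to zero. A facility in use pays $\mu_i$ for the core edge to its leaf, and its clients pay at most $U\mu_i/M\le\mu_i$ more. So the optimum at most doubles, and solutions map back at no extra cost. From now on there are no opening costs.

For $u\in\mathbb R^V$ with sum zero, let $\|u\|$ be the minimum cost of shipping its positive part to its negative part. This is a seminorm. If $u$ is supported on a path and all its prefix sums lie in $[-K,K]$, then $\|u\|$ is at most $K$ times the length of the path. The vertices of any tree $T$ lie on a path of length at most $2c(T)$.

Most of the paper concerns the following *augmentation problem*, **AUG**. We are given a root $r$, a set of facilities with valid loads $\ell_i$, and a set $J$ of new clients. We must find valid loads $x_i$ with sum $n_0:=|J|+\sum_i\ell_i$, and a tree $T$ containing $r$ and every $i$ with $x_i\ne\ell_i$. The cost is

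$$M\,c(T)+\|\mathbf 1_J+\ell-x\|,$$

where $\mathbf 1_J$ counts the new clients at each point.

Our LP for **AUG** depends on a guess that we call a frame. Suppose each facility has a *menu* $A_i$, which is either $\{\ell_i\}$ or the set of all its valid loads. Call $x\in\prod_iA_i$ *exact* if $\sum_ix_i=n_0$.

▶ **Definition 5.** A *$(d,s)$-frame* consists of sets $\Omega_i\subseteq A_i$, maps $g_i:\Omega_i\to\mathbb Z^d$, a target $k\in\mathbb Z^d$, and a set $Y$ of at most $s$ facilities with $|A_i|>1$. A *fractional solution* of the frame gives each $i$ a distribution $(y_{ix})_{x\in\Omega_i}$ such that $\sum_{i,x}y_{ix}g_i(x)=k$. We write $\bar x_i$ for the mean of this distribution, and we require:

**(F1)** Every fractional solution has $\sum_i\bar x_i=n_0$. Given such a solution and any order of the facilities, one can find in polynomial time an exact $x$ such that all prefix sums of $x-\bar x$ lie in $[-sU,sU]$. Moreover, $x_i=\bar x_i$ whenever $i\notin Y$ and the distribution of $i$ is a point mass.

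A list of frames is *complete* if:

**(F2)** For every exact $x^*$, some frame in the list has a fractional solution that is the point mass at $x_i^*$ for all but at most $s$ facilities $i$.

For a given frame we solve the following relaxation. Here $y_i:=\sum_{x\ne\ell_i}y_{ix}$ is the extent to which facility $i$ changes its load.

$$
\begin{aligned}
\min\quad & M\,c(z)+\|\mathbf 1_J+\ell-\bar x\| && \text{(LP-AUG)}\\
& y \text{ is a fractional solution of the frame}\\
& z(\delta(W))\ge y_i && \forall\, W\subseteq V\setminus\{r\},\ i\in W\\
& z\ge 0
\end{aligned}
$$

The seminorm is expressed with flow variables, and the cut constraints are separated by minimum cuts.

### 2.1 Reduction Lemmas

The first lemma adapts the global-to-local reduction of [24] to loads that may decrease as well as increase. Its proof is in the appendix.

▶ **Lemma 6.** *An $O(1)$-approximation for **AUG** that also detects infeasibility gives an $O(1)$-approximation for **MC-LUFL**, using polynomially many calls.*

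The next two lemmas use a common setting. Fix a tree $B$ and a path through its vertices of length at most $2c(B)$.

* Each *item* $\xi$ sits at a point of $V$ and has a signed weight $w_\xi$. For a vector $u$ on the items with $w\cdot u=0$, let $\|u\|_w$ be the seminorm of the vector that places mass $w_\xi u_\xi$ at each $\xi$.
* A *piece* $P$ is a set of items with $\sum_{\xi\in P}|w_\xi|\le 2M$. It comes with a tree of length $p_P\le p_{\max}$, its *price*, that joins these items to a vertex of $B$, its *port*. To *buy* $P$ is to buy this tree. Pieces are ordered by their ports along the path.
* A *cover* of a vector $m\ge0$ on the items is a vector of rates $\lambda\ge0$ with $\sum_{P\ni\xi}\lambda_P\ge m_\xi$ for all $\xi$. Its price is $p(\lambda)=\sum_P\lambda_Pp_P$.

Lemma 7 uses the floating-variable method of Bárány and Grinberg [5]. Pieces may overlap, and we handle this by freezing an item as soon as it is connected.

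▶ **Lemma 7.** *Let $X$ be a set of items and let $\lambda$ cover $m$ outside $X$. Let $G$ be a matrix with $d\ge0$ rows, and let $h>0$. Let $\mathrm{len}$ be the length of the subpath spanned by the ports of the pieces with positive rate. In polynomial time we can draw a random $m'\ge0$ with $\mathbb E\,m'=m$, and buy pieces, so that the following always hold:*

1. *$Gm'=Gm$ and $w\cdot m'=w\cdot m$.*
2. *$m'\le m+(d+4)h$. On $X$ we have $m'=m$. Outside $X$, $m'$ is supported on bought pieces.*
3. *The bought pieces have total price at most $p(\lambda)/h+(d+3)p_{\max}$.*
4. *$\|m'-m\|_w\le 4M\,p(\lambda)+2(d+3)hM\cdot\mathrm{len}$.*

**Proof.** Ignore the items in $X$, the items with $m_\xi=0$, and the pieces of rate zero. Put $a_\xi=m_\xi/\sum_{P\ni\xi}\lambda_P\le1$. Each piece has a current rate $\lambda'_P$, initially $\lambda_P$. A pair $(P,\xi)$ with $\xi\in P$ has *value* $a_\xi\lambda'_P$ until $\xi$ is frozen, and it keeps its value from then on. Buying a piece freezes all its items. At the end, $m'_\xi$ is the total value of the pairs of $\xi$.

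First buy every piece with $\lambda_P\ge h$. Then activate the other pieces one at a time, in order. We keep $d+3$ quantities constant:

* the $d+1$ quantities in statement 1;
* $\sum_P\lambda'_Pp_P$;
* $\sum_{(P,\xi)}\mathrm{value}(P,\xi)\,|w_\xi|\,p_P$.

Whenever $d+4$ pieces are active, some nonzero direction on their rates preserves all these quantities. Take the maximal segment in this direction that keeps the active rates in $[0,h]$. Move to one of its two ends, choosing the probabilities so that the expected move is zero. Pieces that reach $0$ or $h$ become inactive, and those that reach $h$ are bought. At the end, buy the at most $d+3$ pieces that are still active.

Every value is a martingale, so $\mathbb E\,m'=m$. Statements 1 and 3 follow from the preserved quantities.

For statement 2, items frozen at the start are unchanged. When any other item is frozen, each piece containing it has rate zero, has its original rate, or is one of at most $d+4$ pieces of rate at most $h$. If an item is never frozen, all its pieces end at rate zero.

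For statement 4, move the signed mass of each pair to the port of its piece. This costs at most $2Mp(\lambda)$ for the initial values. By the last preserved quantity, the same bound holds for the final values. Now consider a prefix of the pieces. Just before the next piece is activated, the prefix still has its initial signed mass. After that moment, at most $d+3$ of its pieces change, each by at most $2Mh$. The prefix-sum bound completes the proof. ◀

To keep $m'\le1$, Lemma 7 needs $h=O(1/d)$, which loses a factor $d$ in price. We avoid this loss by rounding most of $m$ without regard to $G$. A small fractional reserve then corrects the error.

▶ **Lemma 8.** *Let $\lambda$ cover $m$, where $m\le 1/2$, and let $G$ have $d\ge1$ rows. In expected polynomial time we can buy pieces and find $m''\ge0$, supported on them, such that $Gm''=Gm$, $w\cdot m''=w\cdot m$, $m''\le 2m+1/20$, and*

$$M\cdot(\text{total price})+\|m''-m\|_w=O\big(M\,(p(\lambda)+c(B)+d^6p_{\max})\big).$$

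**Proof.** Put $h=1/100$ and $C=p(\lambda)$. Split the ordered pieces into $d^6$ consecutive blocks with rate vectors $\lambda^q$ such that $p(\lambda^q)\le C/d^6$. A piece may be divided into consecutive copies for this purpose. Write $m=\sum_qm^q$ with $m^q$ covered by $\lambda^q$. The algorithm has three stages.

(a) Apply Lemma 7 to each block in turn, with no matrix and with step $h$. As $X$, use the items of the pieces bought for earlier blocks. Call the output for block $q$ $\hat m^q$.

(b) Now let $X$ be the set of all items in bought pieces. By linear programming, find $m^*$ and a cover $\lambda^*$ of $m^*$ outside $X$ that minimize $\|m^*-m\|_w+dM\,p(\lambda^*)$, subject to
$$0\le m^*\le 2m+4h,\qquad Gm^*=Gm,\qquad w\cdot m^*=w\cdot m .$$

(c) Apply Lemma 7 to $m^*,\lambda^*,X,G$ with step $h/(d+4)$. The output is $m''$.

The LP is always feasible, since $(m,\lambda)$ is a solution. Stage (a) pays at most $\beta:=C/(hd^6)+3p_{\max}$ per block. By Lemma 7, it suffices to show that the LP value is $O(M(C+c(B)+d^6p_{\max}))$ with probability at least $4/5$. We then repeat (a) and (b) until this happens.

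*A norm on the errors.* Statement 4 of Lemma 7 gives fixed numbers $\tau_q$ with $\|\hat m^q-m^q\|_w\le\tau_q$ and $\sum_q\tau_q=O(M(C+c(B)))$. Define the symmetric convex sets

$$\mathcal D_q=\{u:\ |u|\le 2m^q,\ w\cdot u=0,\ \|u\|_w\le\tau_q\},\qquad \mathcal Z=\sum_qG\,\mathcal D_q .$$

Let $\mathbb E_q$ denote expectation conditioned on the blocks before $q$, and put $E_q=G(\hat m^q-m^q)$. For any random $\chi\in[-1,1]$, the vector $\mathbb E_q[\chi(\hat m^q-m^q)]$ lies in $\mathcal D_q$. For a linear functional $f$, take $\chi$ to be the sign of $f(E_q)$. This gives, for every history,

$$\sum_q\mathbb E_q|f(E_q)|\le\max_{\mathcal Z}f. \tag{3}$$

In particular, each $E_q$ lies in the span of $\mathcal Z$. By Auerbach's lemma, this span has a basis of at most $d$ vectors of $\mathcal Z$ whose coordinate functionals $f_1,f_2,\dots$ are at most $1$ on $\mathcal Z$. (Similar bases are used for sampling in [6].) Put $N(v)=\sum_a|f_a(v)|$. Then $v\in N(v)\,\mathcal Z$ for every $v$ in the span, and (3) gives $\sum_q\mathbb E_qN(E_q)\le d$.

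*Outliers.* Put $\varepsilon=1/d$ and $\zeta=(\varepsilon/20d)^2$. Call block $q$ an *outlier* if $N(E_q)>\zeta$, and let $\pi_q$ be the conditional probability of this event. Then $\sum_q\pi_q\le d/\zeta=400d^5$. With probability at least $9/10$, there are at most $4000d^5$ outliers. Define

$$
v^q=\begin{cases} m^q & \text{if $q$ is an outlier,}\\ (1-\pi_q)\,\hat m^q+\mathbb E_q[\hat m^q\,\mathbf 1_{q\text{ is an outlier}}] & \text{otherwise.}\end{cases}
$$

In the second case, $v^q-m^q$ equals $1-\pi_q$ times the deviation of $\hat m^q$ from its conditional mean over non-outlier outcomes. Hence the vectors $v^q-m^q$ are martingale differences. Let $e=\sum_qG(v^q-m^q)$. By (3),

$$\mathbb E\,f_a(e)^2\le\zeta\sum_q\mathbb E|f_a(E_q)|\le\zeta .$$

Thus $\mathbb E\,N(e)\le d\sqrt\zeta=\varepsilon/20$. With probability at least $9/10$ we have $e\in\frac\varepsilon2\mathcal Z$.

*A cheap LP solution.* Suppose both events occur. Choose $\gamma\in\frac\varepsilon2\sum_q\mathcal D_q$ with $G\gamma=-(1-\varepsilon)e$, and set

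$$m^*=(1-\varepsilon)\sum_qv^q+\varepsilon m+\gamma .$$

This vector satisfies both equations. It is nonnegative because $|\gamma|\le\varepsilon m$.

In stage (a), an item has $\hat m^q_\xi=0$ in the blocks before it is first bought, and $\hat m^q_\xi=m^q_\xi$ in the blocks after. So $\sum_q\hat m^q\le m+4h$. It follows that $\sum_qv^q\le2m+4h$, and hence $m^*\le2m+4h$. By convexity, $\|m^*-m\|_w\le2\sum_q\tau_q$.

It remains to cover $m^*$ outside $X$, where the realized vectors $\hat m^q$ vanish. For an outlier block, use $\lambda^q$. For any other block, give each piece a rate equal to the conditional probability that it is bought and the block is an outlier. This covers $v^q$ outside $X$, because $\hat m^q\le1$, and it has price at most $\pi_q\beta$. Finally, $2\varepsilon\lambda$ covers $\varepsilon m+\gamma$. The total price is $O(C/d+d^5p_{\max})$, as required. ◀

## 3 Enforcing the Bounds Exactly

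We now construct complete lists of frames. We begin with the simpler case of small piercing number.

### 3.1 Intervals with few piercing points

▶ **Lemma 9.** *For piercing number $t$, a complete list of $(t+1,t+1)$-frames can be computed in time $n^{O(t)}$.*

**Proof.** Find piercing points $Q_1,\dots,Q_t$ greedily, and give each facility a *type* $\tau$ with $Q_\tau\in[L_i,U_i]$. Take $\Omega_i=A_i$ and $Y=\emptyset$. Let $g_i(x)=(x,\ \mathbf 1_{x>0}\,\mathbf e_\tau)$, where $\mathbf e_\tau$ is the unit vector of the type of $i$. List all targets $(n_0,k_1,\dots,k_t)$ with $0\le k_\tau\le|F|$. Property (F2) is immediate.

For (F1), let $u_i$ be the probability that $i$ has positive load, and start from $x=\bar x$. Then $u_iL_i\le x_i\le u_iU_i$, and the $u_i$ of each type have an integer sum.

For each type, repeatedly take its first two facilities $i,i'$ with fractional $u$-values. Keep $u_i+u_{i'}$ fixed, and shift these values until one becomes integral. If $x_i+x_{i'}\ge Q_\tau(u_i+u_{i'})$, shift towards the facility with the larger capacity. Otherwise shift towards the one with the smaller lower bound. In both cases we still have

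$$u_iL_i+u_{i'}L_{i'}\le x_i+x_{i'}\le u_iU_i+u_{i'}U_{i'} .$$

One inequality holds by the direction of the shift. The other holds because both intervals contain $Q_\tau$. We can therefore redivide $x_i+x_{i'}$ so that each facility satisfies its own two inequalities.

At the end, $u$ is integral. Consider a prefix of the order. Its total load of one type is unchanged until it contains at most one fractional facility of that type, and afterwards only that facility changes. So every prefix sum changes by at most $tU$.

Finally, round all prefix sums of $x$ down to integers. This replaces each $x_i$ by its floor or its ceiling, and it keeps the total. The resulting loads are valid, and point masses have not been altered. ◀

### 3.2 The general case with arbitrary bounds

Let $b$ be the least positive integer with $2^b>bU+1$. Put $R=8b^2$ and $s=4b^3(1+Rb)$. Then $b=O(\log 2U)$ and $s=O(b^6)$.

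A sequence of numbers or vectors is *dissociated* if no nontrivial combination with coefficients in $\{-1,0,1\}$ is zero. Two distinct subsets with the same sum give such a combination, so counting subset sums yields two facts.

* No $b$ integers in $[-U,U]$ are dissociated.
* No $R$ vectors in $\{-2,\dots,2\}^b$ are dissociated, because $2^R>(4R+1)^b$.

▶ **Lemma 10.** *For arbitrary bounds, a complete list of $(b,s)$-frames can be computed in time $n^{O(b^9)}$.*

**Proof.** Fix an exact $x^*$. We build a frame for it by a procedure that needs only a short transcript of information about $x^*$. The list is obtained by trying all transcripts.

Start with $\Omega_i=A_i$. These sets will only shrink, and they will always contain $x^*_i$. To *fix* facility $i$ is to set $\Omega_i=\{x_i^*\}$. A *gap at $i$* is a number $x'-x$ with $x,x'\in\Omega_i$.

The procedure runs in phases. At the start of a phase, greedily choose a maximal dissociated set $S$ of gaps. Then $|S|<b$, and every gap is a $\{-1,0,1\}$-combination of $S$. Put $x_i^0=\min\Omega_i$. For each $x\in\Omega_i$, choose $g_i(x)\in\{-1,0,1\}^S$ with

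$$x=x_i^0+\sum_{a\in S}g_i(x)_a\,a. \tag{4}$$

These choices do not depend on $x^*$, and they stay the same throughout the phase. We aim for two properties, each required for every set $Z$ of at most $s$ facilities.

**(P1)** Every $a\in S$ is a sum of at most $b$ gaps, taken at distinct facilities outside $Z$.

**(P2)** For every $i$ and all $x,x'\in\Omega_i$, the vector $(g_i(x')-g_i(x))/R$ lies in the convex hull of $0$ and the vectors
$$g_{i'}(x'')-g_{i'}(x^*_{i'}),\qquad i'\notin Z,\ x''\in\Omega_{i'}. \tag{5}$$

Suppose (P2) fails for $Z$ and $\kappa=g_i(x')-g_i(x)$. By separation, there is a vector $\nu$ with $\nu\cdot\kappa\ge R$ and $\nu\cdot v\le1$ for all vectors $v$ in (5). By Cramer's rule, $\nu$ can be chosen to have $O(b^2\log b)$ bits. Fix all facilities of $Z$. At every other facility $i'$, keep only the loads $x$ for which $\nu\cdot g_{i'}(x)$ is within $1$ of its maximum over $\Omega_{i'}$. The load $x^*_{i'}$ survives, by the choice of $\nu$. Repeat this step until (P2) holds.

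▶ **Claim 1.** *(P2) fails fewer than $R$ times in each phase.*

*Proof:* Suppose it fails $R$ times, with vectors $\kappa_1,\dots,\kappa_R$ and $\nu_1,\dots,\nu_R$. The restriction made at step $p$ ensures that $|\nu_p\cdot\kappa_q|\le1$ for all $q>p$. The $\kappa_q$ are not dissociated, so some $\kappa_p$ is a signed sum of later ones. Then $\nu_p\cdot\kappa_p\le R-1$, a contradiction. ◀

Once (P2) holds, stop if (P1) also holds. Otherwise (P1) fails for some $Z$ and some $a\in S$. Fix the facilities of $Z$, together with one facility at which $a$ was a gap when the phase began. Then start a new phase.

▶ **Claim 2.** *(P1) fails fewer than $b$ times.*

*Proof:* Suppose it fails $b$ times, with gaps $a_1,\dots,a_b$ at facilities $i_1,\dots,i_b$ and sets $Z_1,\dots,Z_b$. Each $a_q$ is nonzero, so $i_q$ was not fixed when phase $q$ began. Hence the $i_q$ are distinct, and $i_q\notin Z_p$ for $p<q$. The $a_q$ are not dissociated, so some $a_p$ is a signed sum of later ones. The sets $\Omega_i$ only shrink, so each later $\pm a_q$ was a gap at $i_q$ at the time of the $p$th failure. This contradicts that failure. ◀

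So the procedure stops, and both properties hold at that point.

*The frame.* An *absorber* for a number $a$ is a set of at most $b$ facilities, each with two distinct loads $x_i^{\rm off},x_i^{\rm on}\in\Omega_i$, such that $\sum_i(x_i^{\rm on}-x_i^{\rm off})=a$. Using (P1) repeatedly, choose $2b$ absorbers for $a$ and $2b$ absorbers for $-a$, for each $a\in S$, all pairwise disjoint. Let $Y$ be their union, so that $|Y|\le4b^3$.

The frame uses $\{x_i^{\rm off}\}$ as the set of each $i\in Y$, and the current $\Omega_i$ for every other facility. Its maps are the current $g_i$, padded with zeros. Its target is $k=\sum_ig_i(x_i^*)$. By (4),

$$\sum_ix_i^0+\sum_{a\in S}k_aa=n_0. \tag{6}$$

*Property (F2).* Start from $x^*$ and move each $i\in Y$ to $x_i^{\rm off}$. To restore the target, we must add $\kappa=g_i(x_i^*)-g_i(x_i^{\rm off})$ for each such $i$. We do this in $R$ equal installments.

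For one installment, let $Z$ consist of $Y$ and all facilities altered so far. By (P2) and Carathéodory's theorem, $\kappa/R$ is a nonnegative combination of at most $b$ vectors from (5), with coefficients summing to at most $1$. At the corresponding facilities, move these amounts of probability from $x^*_{i'}$ to $x''$. In total, at most $|Y|(1+Rb)\le s$ facilities are involved, so (P2) applies at every step.

*Property (F1).* By (4) and (6), every fractional solution has total mean load $n_0$. To round it, scan the facilities in the given order. Suppose more than $|S|$ scanned facilities have distributions that are not point masses. Pick two loads in the support of each. The differences of their $g_i$-values are linearly dependent. Shift probability along this dependence until some support shrinks. This preserves $k$, and by (4) it preserves the total mean load of the scanned facilities.

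At the end, at most $|S|$ facilities are undecided. Give each of them any load in its support. The error $e=\sum_ig_i(x_i)-k$ is an *integer* vector with $|e_a|\le2b$, and the total load is $n_0+\sum_ae_aa$. For each $a$, switch on $|e_a|$ absorbers for $-\mathrm{sign}(e_a)\,a$. The total is now exactly $n_0$.

After a prefix has been scanned, only its undecided facilities and its members of $Y$ can change. So every prefix error is at most $(b+4b^3)U\le sU$.

*The list.* The procedure takes $O(bR)$ steps. A step is described by its kind, at most $s+1$ facilities with their loads, and possibly $\nu$. Adding the absorbers and $k$ gives $n^{O(bRs)}=n^{O(b^9)}$ transcripts. We keep those that produce nonempty sets, disjoint absorbers with the right sums, and a target satisfying (6). The proof of (F1) used only these conditions. ◀

## 4 An LP-Based Approximation Algorithm for C-LUFL

By Lemma 6, it remains to approximate **AUG**. We use three known results.

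* **Rent-or-buy** [21]. In polynomial time one can find a tree $B\ni r$ that minimizes $M\,c(B)+\sum_{j\in J}c(j,B)$ within a factor of $5$.
* **Steiner tree** [11]. If $z$ has value at least $1$ on every cut that separates a terminal from $r$, one can efficiently join the terminals to $r$ at cost at most $2c(z)$.
* **Tree packing** [4, 18], applied to the bidirected graph. If $z(\delta(W))\ge y_i$ whenever $i\in W\not\ni r$, and $y\le1$, one can compute in polynomial time a distribution over trees containing $r$. It has expected cost at most $2c(z)$, and it contains each $i$ with probability at least $y_i$.

Let $d$ and $s$ be the parameters of the frames, and put $N=s+(d+1)^6$.

**Algorithm 1: AUG rounding**

**Step 1 (guessing).** Guess a number $\Lambda$, either zero or a power of two, and a *skeleton* of at most $N+1$ points that includes $r$. Put $\rho=2\Lambda/(MN)$. A facility within distance $\rho$ of the skeleton gets its full menu. Every other facility gets the menu $\{\ell_i\}$. Guess a frame from a complete list and solve (LP-AUG). Discard the guess if the LP is infeasible.

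**Step 2 (backbone).** Call $i$ *heavy* if $y_i>1/10$, and *light* if $0<y_i\le1/10$. Let $B_0$ be a spanning tree of the union of:

* a rent-or-buy tree for $J$;
* a minimum spanning tree of the skeleton;
* a Steiner tree on $r$ and the heavy facilities;
* a shortest edge from each member of $Y$ to the skeleton.

If $\rho=0$, attach all light facilities at no cost and go to Step 6.

**Step 3 (pieces).** Apply tree packing, and shortcut each tree to a path through its light facilities. Use its probability as its rate. By splitting rates and skipping vertices, make the total rate of the paths through each light $i$ exactly $y_i$. Cut each path greedily, by deleting edges, into maximal *segments* of length at most $\rho$.

Each light $i$ gives two items, $(i,+)$ and $(i,-)$, with weights

$$w_{i,+}=\sum_{x>\ell_i}\frac{y_{ix}}{y_i}(x-\ell_i),\qquad w_{i,-}=\sum_{x<\ell_i}\frac{y_{ix}}{y_i}(x-\ell_i).$$

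Items of weight zero are omitted. A vector $m$ on the items with $0\le m\le1$ defines a distribution at each light $i$. A load $x>\ell_i$ has probability $m_{i,+}y_{ix}/y_i$, a load $x<\ell_i$ has probability $m_{i,-}y_{ix}/y_i$, and $\ell_i$ has the remaining probability. Note that $\ell_i\in\Omega_i$, because $y_i<1$. The LP solution corresponds to $m^0_{i,\pm}=y_i$. With all other facilities unchanged, the frame equations take the form $Gm=Gm^0$ for a matrix $G$ with $d$ rows.

For each segment and each sign, cut the items of that sign into consecutive runs whose total absolute weight is in $[M,2M)$, followed by at most one *short* run of smaller weight. This is possible because $|w_\xi|\le U\le M$. The runs are our pieces. Piece $P$ has absolute weight $w_P$, path length $l_P\le\rho$, and first facility $v_P$. It inherits its rate $\lambda_P$ from its segment. Thus $m^0=\sum_P\lambda_P\mathbf 1_P$.

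**Step 4 (links).** Start from the vector $\mathbf 1_J+\ell-\bar x$. Move each client to its nearest point of $B_0$, and move the mass of each piece $P$ to $v_P$. Compute a cheapest transportation plan in which each negative piece is a separate source and each positive piece is a separate sink, of size $\lambda_Pw_P$. All other sources and sinks lie on $B_0$.

Let $\phi_P$ be the amount that $P$ exchanges with the sources and sinks on $B_0$. A pair of pieces $e=\{P,P'\}$ that exchange an amount $\phi_e>0$ is a *link*. For each link define

$$u^e=\frac{\mathbf 1_P}{w_P}+\frac{\mathbf 1_{P'}}{w_{P'}},\qquad \Delta_e=c(v_P,v_{P'})+l_P+l_{P'},$$

$$q_e=\Delta_e+\Big(\frac M{w_P}+\frac M{w_{P'}}\Big)\min\{\Delta_e,\rho\}.$$

Then $w\cdot u^e=0$ and $\|u^e\|_w\le\Delta_e$. The *anchor* of $e$ is a facility in $P\cup P'$ with the largest value of $y_i$.

Links may lie far from $B_0$, so we first concentrate them near a cheap tree. Apply Lemma 8 in an auxiliary setting with tree $B_0$. Its items are the light facilities, with weight zero and amounts $y_i$. Its pieces are the segments, each attached to $B_0$ by a shortest edge. The $d+1$ quantities to be preserved, as functions of the amounts $y'$, are

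$$\sum_i\frac{y'_i}{y_i}\sum_{e\text{ anchored at }i}\phi_e\,(Gu^e,\ q_e). \tag{7}$$

Let $y'$ be the output, and let $B_1$ be a spanning tree of $B_0$ and the bought segments. For a link $e$ with anchor $i$, put $\theta_e=y'_i/y_i$. Set

$$\lambda^1_P=\frac1{w_P}\Big(\phi_P+\sum_{e\ni P}\theta_e\phi_e\Big),\qquad m^1=\sum_P\lambda^1_P\mathbf 1_P .$$

**Step 5 (buying pieces).** Attach each piece to $B_1$ by a shortest edge, so that its price is $p_P=l_P+c(P,B_1)\le2\rho$. Apply Lemma 8 to $m^1$, $\lambda^1$ and $G$, with tree $B_1$. Let $m^2$ be the output, and use it to define the distributions of the light facilities.

**Step 6 (exact loads).** Let $T$ be a spanning tree of everything bought. Order the facilities along a path through $T$, placing all other facilities last. Round the fractional solution by (F1).

The algorithm returns the cheapest solution over all guesses. If there is none, it reports infeasibility.

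▶ **Lemma 11.** *Under assumption (2), Algorithm 1 is an $O(1)$-approximation for **AUG**. The constant does not depend on $d$ or $s$.*

**Proof.** *Feasibility.* Consider any guess that is not discarded. In Step 4 we have $y'_i\le2y_i+1/20\le1/4$. If a piece containing facility $i$ belongs to a link $e$, the choice of anchor gives $\theta_e\le1/(4y_i)$. We also have $1\le1/(4y_i)$. Hence $\lambda^1_P\le\lambda_P/(4y_i)$ for every piece containing $i$, and so $m^1\le1/4$. It follows that $m^2\le 11/20$.

Furthermore,

$$m^1-m^0=\sum_e(\theta_e-1)\,\phi_e\,u^e. \tag{8}$$

Together with (7), this gives $Gm^2=Gm^1=Gm^0$. Step 6 therefore receives a fractional solution of the frame. The tree $T$ contains $Y$, and every facility outside $T$ has a point mass at $\ell_i$. By (F1), the output is feasible.

*The right guess.* Let $(x^*,T^*)$ be optimal, with cost $\mathrm{opt}$. Take $\Lambda\in[\mathrm{opt},2\,\mathrm{opt}]$; there are only polynomially many candidates for $\Lambda$. A path through $T^*$ has length at most $2\Lambda/M$. So some skeleton inside $T^*$ is within distance $\rho$ of every vertex of $T^*$. For this skeleton, $x^*$ is exact with respect to the menus. Take the frame that (F2) provides.

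That frame has a fractional solution differing from $x^*$ at no more than $s$ facilities, each within distance $\rho$ of $T^*$. Hence the LP value is at most

$$\mathrm{opt}+sM\rho+sU\,(c(T^*)+2\rho)=O(\Lambda),$$

by (2) and $N\ge s$.

*Steps 2 and 3.* The optimal solution ships every new client to $T^*$, so the rent-or-buy optimum is at most $\mathrm{opt}$. The vector $10z$ is a fractional Steiner tree on the heavy facilities. Therefore

$$M\,c(B_0)+\sum_{j\in J}c(j,B_0)=O(\Lambda).$$

The paths have total rate at most $1$ and rate-weighted length at most $4c(z)$. Each segment other than the last one of its path has length more than $\rho$ when the deleted edge after it is included. So the segments have total rate at most $1+4c(z)/\rho$. Each segment gives at most two short pieces. Consequently

$$M\sum_P\lambda_Pl_P+M\rho\sum_{P\text{ short}}\lambda_P=O(\Lambda). \tag{9}$$

*Step 4.* Moving the clients and the masses of the pieces costs $O(\Lambda)$, by (9) and $w_P<2M$. So the transportation plan costs $O(\Lambda)$. We claim that

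$$\sum_e\phi_eq_e=O(\Lambda)\qquad\text{and}\qquad\sum_P\frac M{w_P}\,\phi_P\,p_P=O(\Lambda). \tag{10}$$

Both $\sum_e\phi_e\Delta_e$ and $\sum_P\phi_Pp_P$ are at most the cost of the plan plus $\sum_P\lambda_Pw_Pl_P$, which is $O(\Lambda)$. This bounds the terms with $M/w_P\le1$. A short piece $P$ exchanges $\lambda_Pw_P$ in total, so its terms with the factor $M/w_P$ sum to at most $2M\rho\lambda_P$. These are bounded by (9). This proves (10).

Each segment has price at most $2\rho$, so the segments form a cover of price $O(\Lambda/M)$. Also $(d+1)^6\rho\le2\Lambda/M$. Lemma 8 now gives $M\,c(B_1)=O(\Lambda)$. By (7), (8) and (10),

$$\|m^1-m^0\|_w\le\sum_e(\theta_e+1)\,\phi_eq_e=O(\Lambda).$$

*Step 5.* If $\theta_e>0$, the anchor of $e$ lies on $B_1$. Both pieces of $e$ then have $p_P\le2\min\{\Delta_e,\rho\}$. Thus

$$M\,p(\lambda^1)\le\sum_P\frac M{w_P}\,\phi_P\,p_P+2\sum_e\theta_e\phi_eq_e=O(\Lambda).$$

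Lemma 8 gives $M\,c(T)+\|m^2-m^1\|_w=O(\Lambda)$.

*Step 6.* By (F1) and (2), the final rounding adds at most $sU\cdot2c(T)\le2M\,c(T)$ to the shipping cost. Adding these bounds to the LP value gives a total cost of $O(\Lambda)$. ◀

▶ **Theorems 2 and 3 (restated).** *Without violating any bound, **MC-LUFL** can be approximated within $O(1+U\log^6(2U)/M)$ in expected time $n^{O(\log^9 2U)}$, and within $O(1+tU/M)$ in expected time $n^{O(t^6)}$.*

**Proof.** Apply the starting steps of Section 2, followed by Lemmas 6 and 11. Use the frames of Lemma 10 for the first statement and those of Lemma 9 for the second. The ratio is $O(1+sU/M)$. There are $n^{O(s+d^6)}$ skeletons, and each guess is processed in expected polynomial time. Multiplying by the number of frames gives the stated running times. ◀

## 5 Conclusion

An expensive core pays for moving a few facilities' worth of clients along each of its edges. We have shown that this freedom is enough to satisfy even rigid, unrelated facility sizes exactly. The proof of Theorem 2 never uses the fact that the positive valid loads form an interval. It therefore applies to arbitrary sets of valid loads in $\{0,\dots,U\}$ that contain $0$.

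Two gaps remain for arbitrary bounds: the running time is quasi-polynomial, and a constant ratio needs $M=\Omega(U\log^6 2U)$ rather than $M=\Omega(U)$. The larger open question concerns small $M$. Does **LUFL** with arbitrary bounds have a constant approximation without violation?

## A Missing proofs

**Proof of Lemma 6.** We use the following result of Zhao and Xiao [24, Lemma 3]. Given an edge vector $z\ge0$ and $\eta>0$, one can compute in polynomial time a partition of $V$ into classes $K_v$, indexed by the nodes of a rooted tree, together with a spanning tree $T_v$ of each class. Let $W_v$ be the union of the classes of $v$ and its descendants. Then

$$z(\delta(W_v))<\eta\ \text{ for all } v,\qquad \sum_vc(T_v)\le2c(z)/\eta .$$

Let $\alpha\ge1$ be the ratio for **AUG**, and put $\eta=1/(2\alpha+2)$.

*A run.* Given $z$, compute this partition. Start with all loads zero and process children before parents. At node $v$, solve **AUG** on the facilities in $W_v$ with their current loads. Use any $r_v\in K_v$ as the root. The new clients $J_v$ are those whose roots lie in $K_v$. Let $H_v$ be the returned tree and $\Delta_v$ the change in loads, and put

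$$C_v=M\,c(H_v)+\|\mathbf 1_{J_v}-\Delta_v\| .$$

Buy $T_v$ and $H_v$, and update the assignment along an optimal integral shipment. An old client moves only between facilities of $H_v$, so it stays connected to its root. New clients are connected through $T_v\cup H_v$. A completed run therefore gives a feasible solution of cost at most $\sum_v(C_v+M\,c(T_v))$.

*Comparison with a solution.* Fix any solution of cost at most $\Gamma$, with core $T^*$ and loads $\ell^*$. Call $v$ *crossed* if $T^*$ has an edge in $\delta(W_v)$. The *zone* $\mathcal N_v$ of an uncrossed node $v$ consists of $v$ and all nodes that can be reached from it by descending through crossed nodes only. The top node is uncrossed, so the zones partition the nodes.

Let $X_v$ be the union of the classes in $\mathcal N_v$. No edge of $T^*$ leaves $X_v$. Let $\Gamma_v$ be the core cost of $T^*$ inside $X_v$ plus the assignment cost of the clients rooted in $X_v$. Then $\sum_v\Gamma_v\le\Gamma$, where the sum is over uncrossed nodes.

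Consider the call at an uncrossed node $v$. Define target loads on $W_v$ as follows. On $X_v$, use $\ell^*$. For each maximal uncrossed proper descendant $v'$, use on $W_{v'}$ the loads present just after $v'$ was processed. All these loads are valid, and they differ from the current loads by

$$\ell^*|_{X_v}-\sum_{u\in\mathcal N_v\setminus\{v\}}\Delta_u .$$

Form the union of $T^*[X_v]$, the trees $T_u$ for $u\in\mathcal N_v$, and the trees $H_u$ for $u\in\mathcal N_v\setminus\{v\}$. Let $H$ be its component containing $r_v$. Adopt the target loads only on $H$.

For each $u\in\mathcal N_v\setminus\{v\}$, the class $K_u$ and the support of $\Delta_u$ lie together either inside or outside $H$. Likewise, each component of $T^*[X_v]$ lies inside or outside $H$. Let $\mathcal N'$ be the set of nodes of the zone whose classes lie in $H$. The resulting change $\Delta$ satisfies

$$\mathbf 1_{J_v}-\Delta=\Big(\sum_{u\in\mathcal N'}\mathbf 1_{J_u}-\ell^*|_{X_v\cap H}\Big)-\sum_{u\in\mathcal N'\setminus\{v\}}(\mathbf 1_{J_u}-\Delta_u).$$

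Each bracket has sum zero, and the first is shipped by the fixed solution's assignment. So the call at $v$ is feasible, and

$$C_v\le\alpha\Big(\Gamma_v+M\sum_{u\in\mathcal N_v}c(T_u)+\sum_{u\in\mathcal N_v\setminus\{v\}}C_u\Big).$$

Sum this over the uncrossed nodes, and add the costs $C_u$ of the crossed nodes to both sides. It follows that the indicator vector $z^*$ of $T^*$ satisfies

$$\sum_vC_v\le\alpha\Big(\Gamma+M\sum_vc(T_v)\Big)+(\alpha+1)\sum_vC_v\,z^*(\delta(W_v)). \tag{11}$$

For a fixed completed run, this is a linear inequality in $z^*$.

*Finding $z$.* Run the ellipsoid method [12] on the convex hull of the indicator vectors of the cores of all solutions of cost at most $\Gamma$. Given a candidate $z$, first check that $z\ge0$ and $M\,c(z)\le\Gamma$. Then perform a run.

* If the call at a node $v$ is infeasible, every solution crosses $v$. At the top node, this shows that the instance is infeasible. At any other node, $z(\delta(W_v))\ge1$ is a valid inequality that $z$ violates.
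* If the run completes and $z$ violates (11), return that inequality.
* Otherwise, (11) and the choice of $\eta$ give $\sum_vC_v\le2\alpha(1+2/\eta)\Gamma$. The run has then produced a solution of cost $O(\Gamma)$.

The polytope has $0/1$ vertices, and all returned inequalities have polynomial size. So after polynomially many runs we either obtain a solution of cost $O(\Gamma)$ or learn that no solution has cost at most $\Gamma$. Trying $\Gamma=0$ and then increasing powers of two proves the lemma. ◀

**Proof of Corollary 4.** Set $M=Q$, root each client at its own location, and multiply all opening costs by $Q$. From a cable solution of cost $C$, take a spanning forest of the cable network as the core and the routing as the assignment. This is an **MC-LUFL** solution of cost at most $2QC$.

Conversely, take an **MC-LUFL** solution with core $T$ and assignment cost $A$. In each component of $T$, the vector $u$ of clients minus loads has sum zero. Along a path through the component, round the prefix sums of $u$ down to multiples of $Q$, and call the resulting vector $u'$.

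One cable along these paths routes $u-u'$, at total cost at most $2c(T)$. The vector $u'$ has an optimal shipment in multiples of $Q$. Its cable cost is $\|u'\|/Q$, which totals at most $A/Q+2c(T)$. The loads are unchanged, so the two problems have the same approximation ratio up to a constant factor.

If cables have unlimited capacity, take $Q=\max\{|D|,sU\}$. ◀
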